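\documentclass{article}

\usepackage{amsthm,amssymb,amsmath}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\dd}{\,{\rm d}}

\begin{document}

\title{A Short Proof of the Spectral Representation for Multivariate Covariance Functions over Product Spaces involving the Hypertorus}
\author{Claude}
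\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bachoc, Peron and Porcu characterized the componentwise isotropic, matrix valued covariance functions on the product of two spheres and a Euclidean space. They are the double Gegenbauer series whose coefficients form a summable family of radial covariance functions. \\
We give a short, self-contained proof. A Parseval identity for averages over the orthogonal group, applied to the random field itself, yields the expansion at every point, together with the positive definiteness and the summability of its coefficients. The proof uses no summation method, no addition formula, and none of the theorems of Schoenberg, Bochner--Godement, Mercer or Peter--Weyl. It also applies when the Euclidean factor is replaced by an arbitrary set.
\end{abstract}

\section{Introduction}

\subsection{Context}

A product of two spheres, or hypertorus, is a natural index set for observations with two periodicities, or with a position on the globe and a direction. A further Euclidean factor accounts for planar coordinates or linear time. When several variables are recorded together, a centered Gaussian model amounts to a matrix valued covariance function on this product, and one needs to know which functions are admissible.

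Under isotropy in each factor, the answer is Theorem 3.1 of \citet{BPP}, restated below as Theorem \ref{thm:main}. The hard direction has three parts. The Gegenbauer coefficients of a covariance function must be shown to be positive definite, they must be shown to be summable, and their series must be identified with the covariance function at every point. This paper obtains all three from one identity.

\subsection{Literature}

The prototype is the theorem of \citet{schoenberg} for scalar kernels on one sphere. \citet{BP} extended it to the product of a sphere and a locally compact group. They first pass from finite sums to a positivity criterion for integrals against Radon measures. Combined with the addition formula and the Schur product theorem, this criterion makes the coefficients positive definite. Convergence then comes from the Funk--Hecke formula and the Abel summability of spherical harmonic expansions. \citet{BPP} follow this scheme, and refer to \citet{BP} for the convergence. \citet{GMP} treat scalar kernels on a product of two spheres by means of Poisson kernels. For matrix valued kernels on one sphere times a Euclidean space, see \citet{APFM}.

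Shorter arguments take the scalar compact case as known. \citet{BergPP}, who work with compact Gelfand pairs, draw summability from the Bochner--Godement theorem. \citet{KV} polarize the kernel and invoke Schoenberg's theorem. Both still need an integral criterion and the Schur product theorem for the coefficients. Mercer's theorem is another source of convergence, as \citet{ACG} note for scalar fields on the hypertorus.

Closest to this paper is the approach that expands the field instead of its covariance. It goes back at least to \citet{yaglom}, and is developed by \citet{MPbook,MP} through the stochastic Peter--Weyl theorem. From this line of work we borrow the idea of using isotropy to replace a second moment at fixed points by its average over the group. Recently, \citet{dilillo} derived the scalar expansion on $\Sp^n$, $n\ge2$, by this approach, using the Peter--Weyl theorem, highest weights, the branching rule and Schur's lemma.

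Our other ingredient is also classical: spherical means act on spherical harmonics as multiplication by Gegenbauer polynomials \citep[see][Chapter 2]{DX}. This pointwise form of the Funk--Hecke formula is Equation (\ref{eq:one}) below, and we include its proof. It is a standard tool for real valued functions, used for instance by \citet{DP} for sets that avoid prescribed angles.

\subsection{The Problem, and our Contribution}

The proofs just described have two sources of length. \\
{\bf A.} Positivity of the coefficients and convergence of the series are established by separate arguments. \\
{\bf B.} Convergence rests on a substantial theorem proved elsewhere. \\
We remove both. \\
{\bf 1.} We apply the spherical mean identity to functions with values in a Hilbert space, namely to the components of the field. One side of the identity is then the covariance function. The other is a convergent Gegenbauer series whose coefficients are Gram kernels. Apart from elementary Hilbert space and integration theory, we use only Haar measure on the orthogonal group, the Stone--Weierstrass theorem, and the existence of a Gaussian field with given covariance. The Gegenbauer polynomials enter only through their definition as orthogonal polynomials. \\
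{\bf 2.} We observe that the argument needs neither stationarity nor isotropy in the Euclidean factor.

The contribution is the proof, and the statements are not claimed as new. Section \ref{sec:background} fixes the definitions, Section \ref{sec:results} proves the theorem, and Section \ref{sec:general} covers the second point.

\section{Background Material} \label{sec:background}

\subsection{Polynomials on Spheres and on the Hypertorus}

For $n\ge1$, let $\sigma_n$ be the uniform probability measure on the unit sphere $\Sp^n\subset\R^{n+1}$. Let ${\rm d}g$ be the Haar probability measure on the orthogonal group $O(n+1)$, which is invariant on both sides. For fixed $x\in\Sp^n$, the point $gx$ has law $\sigma_n$. Two pairs of unit vectors with the same dot product are carried onto each other by an element of $O(n+1)$.

Let $e_1,\dots,e_{n+1}$ be the standard basis. The law $\mu_n$ of $x\cdot e_1$ under $\sigma_n$ has density proportional to $(1-s^2)^{n/2-1}$ on $(-1,1)$. The normalized Gegenbauer polynomial $C_k^{(n-1)/2}$ is the polynomial of degree $k$ that is orthogonal in $L^2(\mu_n)$ to all polynomials of lower degree and equals $1$ at $s=1$ \citep{szego}. For $n=1$ it is $\cos(k\arccos s)$.

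Let $\cP_k^n\subset L^2(\sigma_n)$ consist of the restrictions to $\Sp^n$ of real polynomials of degree at most $k$, with $\cP^n_{-1}=\{0\}$. Define $\cH_k^n$ as the orthogonal complement of $\cP^n_{k-1}$ in $\cP^n_k$. This is the space of spherical harmonics of degree $k$, but only its definition will be used. It is nonzero, because $(x\cdot e_1)^k$ restricts to a trigonometric polynomial of exact degree $k$ on a great circle through $e_1$.

Fix positive integers $d_1,d_2$. The hypertorus $\T=\Sp^{d_1}\times\Sp^{d_2}$ carries the measure $\sigma=\sigma_{d_1}\otimes\sigma_{d_2}$. The group $G=O(d_1+1)\times O(d_2+1)$, with the product Haar measure, acts on it factor by factor. For $\bk=(k_1,k_2)\in\N_0^2$, put
$$ C_{\bk}(s,r)=C_{k_1}^{(d_1-1)/2}(s)\,C_{k_2}^{(d_2-1)/2}(r), \qquad s,r\in[-1,1]. $$
These functions are orthogonal with respect to $\mu=\mu_{d_1}\otimes\mu_{d_2}$. Whenever points $\bx=(x_1,x_2)$ and $\by=(y_1,y_2)$ of $\T$ appear, we write
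$$ s=x_1\cdot y_1, \qquad r=x_2\cdot y_2. $$
Every $(s,r)\in[-1,1]^2$ arises in this way.

Let $E$ be a real Hilbert space. The space $L^2(\T;E)$ of square integrable $E$-valued functions has inner product $\langle f,f'\rangle=\int_{\T}\langle f,f'\rangle_E\dd\sigma$, and contains every continuous map from $\T$ to $E$. Let $\cV_{\bk}$ be the span of the products
\begin{equation} \label{eq:products}
\bx\mapsto Y_1(x_1)Y_2(x_2)\,\xi, \qquad Y_1\in\cH_{k_1}^{d_1},\quad Y_2\in\cH_{k_2}^{d_2},\quad \xi\in E.
\end{equation}
The spaces $\cV_{\bk}$ are mutually orthogonal. Each is closed, being isometric to a finite sum of copies of $E$. Their span is dense, because simple functions are dense in $L^2(\T;E)$ and, by the Stone--Weierstrass theorem, polynomials are dense in $L^2(\sigma)$. Hence the orthogonal projections $P_{\bk}$ onto $\cV_{\bk}$ satisfy
\begin{equation} \label{eq:parseval}
f=\sum_{\bk}P_{\bk}f \quad\text{in } L^2(\T;E), \qquad \|f\|^2=\sum_{\bk}\|P_{\bk}f\|^2.
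\end{equation}

\subsection{Gaussian Fields and Componentwise Isotropy}

A kernel $\bF:X\times X\to\R^{p\times p}$ on a set $X$ is \emph{positive definite} if $\bF(z,z')=\bF(z',z)^\top$ and
$$ \sum_{\ell,m=1}^N \ba_\ell^\top\bF(z_\ell,z_m)\,\ba_m\ge0 $$
for all finite families $z_\ell\in X$ and $\ba_\ell\in\R^p$. The symmetry is automatic for covariance functions. We state it because, over the reals, it does not follow from the inequality. By Kolmogorov's extension theorem, the positive definite kernels are exactly the covariance functions of centered $p$-variate Gaussian fields on $X$. Every Gram kernel $F_{ij}(z,z')=\langle w_i(z),w_j(z')\rangle$, built from vectors of a real Hilbert space, is positive definite, since the sum above equals $\|\sum_{\ell,i}a_{\ell,i}\,w_i(z_\ell)\|^2$.

Fix positive integers $p$ and $d$. Following \citet{BPP}, a kernel on $\T\times\R^d$ is \emph{componentwise isotropic} if it has the form
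\begin{equation} \label{eq:isotropy}
\bK_{\bZ}\big((\bx,\bu),(\by,\bv)\big)=\Sigma^{1/2}\,\bK(s,r,\|\bu-\bv\|)\,\Sigma^{1/2}.
\end{equation}
Here $\bK:[-1,1]^2\times[0,\infty)\to\R^{p\times p}$ is continuous, $K_{ii}(1,1,0)=1$ for all $i$, and $\Sigma$ is a diagonal matrix of positive variances. The substitution $\ba_\ell\mapsto\Sigma^{1/2}\ba_\ell$ shows that positive definiteness does not depend on $\Sigma$, so in the proof we take $\Sigma$ to be the identity.

\section{Theoretical Results} \label{sec:results}

The following is Theorem 3.1 of \citet{BPP}, with the mode of convergence and the coefficients made explicit.

\begin{theorem} \label{thm:main}
The kernel (\ref{eq:isotropy}) is positive definite if and only if
\begin{equation} \label{eq:expansion}
\bK(s,r,h)=\sum_{\bk\in\N_0^2}\bB_{\bk}(h)\,C_{k_1}^{(d_1-1)/2}(s)\,C_{k_2}^{(d_2-1)/2}(r), \qquad s,r\in[-1,1],\ h\ge0,
\end{equation}
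for continuous functions $\bB_{\bk}:[0,\infty)\to\R^{p\times p}$ with the following properties:
\begin{enumerate}
\item $\sum_{\bk}\bB_{\bk}(0)$ converges to a matrix with unit diagonal;
\item each kernel $(\bu,\bv)\mapsto\bB_{\bk}(\|\bu-\bv\|)$ is the covariance function of a $p$-variate Gaussian field on $\R^d$.
\end{enumerate}
In that case the series converges absolutely and uniformly, and its coefficients are uniquely determined by
\begin{equation} \label{eq:coefficients}
\bB_{\bk}(h)=\frac{\int\bK(s,r,h)\,C_{\bk}(s,r)\dd\mu(s,r)}{\int C_{\bk}^2\dd\mu}.
\end{equation}
\end{theorem}

Both implications come from the next identity, which for $\bx=\by$ is Parseval's.

\begin{lemma} \label{lem:average}
For all $f,f'\in L^2(\T;E)$ and all $\bx,\by\in\T$,
\begin{equation} \label{eq:average}
\int_G\big\langle f(g\bx),f'(g\by)\big\rangle_E\dd g=\sum_{\bk\in\N_0^2}\langle P_{\bk}f,P_{\bk}f'\rangle\,C_{\bk}(s,r).
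\end{equation}
\end{lemma}

\noindent{\bf Proof.} We first work on one sphere. For $Y\in\cH_k^n$, a polynomial $W$, and $x,y\in\Sp^n$, we claim that
\begin{equation} \label{eq:one}
\int_{O(n+1)}Y(gx)\,W(gy)\dd g=C_k^{(n-1)/2}(x\cdot y)\int_{\Sp^n}YW\dd\sigma_n.
\end{equation}
By invariance of ${\rm d}g$, the left side is a function $m(x\cdot y)$ of the dot product alone. For $y=e_1$, it is also a polynomial of degree at most $k$ in $x$. Average its values at the two points $x=te_1\pm\sqrt{1-t^2}\,e_2$, where $t\in[-1,1]$. The odd powers of the square root cancel, so $m(t)$ is a polynomial of degree at most $k$. If $q$ is a polynomial of degree less than $k$, Fubini's theorem and the substitution $z=gx$ give
\begin{align*}
\int mq\dd\mu_n&=\int_{\Sp^n}m(x\cdot e_1)\,q(x\cdot e_1)\dd\sigma_n(x)\\
&=\int_{O(n+1)}W(ge_1)\int_{\Sp^n}Y(z)\,q(z\cdot ge_1)\dd\sigma_n(z)\dd g=0,
\end{align*}
because $Y$ is orthogonal to $\cP_{k-1}^n$. Thus $m=m(1)\,C_k^{(n-1)/2}$. Taking $x=y$ shows that $m(1)=\int YW\dd\sigma_n$, which proves (\ref{eq:one}).

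Now let $A(f,f')$ be the left side of (\ref{eq:average}). Both $g\bx$ and $g\by$ have law $\sigma$, so $A$ is a well defined bilinear form on $L^2(\T;E)$, and $|A(f,f')|\le\|f\|\,\|f'\|$ by the Cauchy--Schwarz inequality. Moreover,
$$ A(f,f')=C_{\bk}(s,r)\,\langle f,f'\rangle, \qquad f\in\cV_{\bk},\quad f'\in L^2(\T;E). $$
Indeed, by bilinearity and continuity it suffices to take for $f$ a product (\ref{eq:products}), and for $f'$ such a product of arbitrary degrees. Both sides then factor over the two spheres, and (\ref{eq:one}) applies to each factor. Finally, (\ref{eq:parseval}) and the continuity of $A$ give $A(f,f')=\sum_{\bk}A(P_{\bk}f,f')$, which is (\ref{eq:average}). \hfill$\Box$

\medskip
Take $E=\R$, and let $f=f'=Y_{\bk}$ be any unit vector of $\cV_{\bk}$. The lemma becomes
\begin{equation} \label{eq:gegenbauer}
C_{\bk}(s,r)=\int_G Y_{\bk}(g\bx)\,Y_{\bk}(g\by)\dd g,
\end{equation}
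and in particular $|C_{\bk}|\le1$.

\medskip
\noindent{\bf Proof of Theorem \ref{thm:main}.} Suppose that the kernel is positive definite, and let $\bZ$ be a centered Gaussian field with this covariance on a probability space $\Omega$. Put $E=L^2(\Omega)$. The map $Z_i^{\bu}:\bx\mapsto Z_i(\bx,\bu)$ is continuous from $\T$ to $E$, because
$$ \|Z_i(\bx,\bu)-Z_i(\by,\bu)\|_E^2=2K_{ii}(1,1,0)-2K_{ii}(s,r,0). $$
Apply Lemma \ref{lem:average} to $f=Z_i^{\bu}$ and $f'=Z_j^{\bv}$. By isotropy, the integrand equals $K_{ij}(s,r,\|\bu-\bv\|)$ for every $g$. Therefore
\begin{equation} \label{eq:key}
K_{ij}(s,r,\|\bu-\bv\|)=\sum_{\bk}\big\langle P_{\bk}Z_i^{\bu},P_{\bk}Z_j^{\bv}\big\rangle\,C_{\bk}(s,r), \qquad s,r\in[-1,1].
\end{equation}
The coefficients are absolutely summable, by (\ref{eq:parseval}) and the Cauchy--Schwarz inequality. We may thus integrate termwise against $C_{\bk}\dd\mu$, and we find that the continuous function $\bB_{\bk}$ defined by (\ref{eq:coefficients}) satisfies
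$$ \bB_{\bk}(\|\bu-\bv\|)=\Big[\big\langle P_{\bk}Z_i^{\bu},P_{\bk}Z_j^{\bv}\big\rangle\Big]_{i,j=1}^p. $$
So (\ref{eq:key}) is the expansion (\ref{eq:expansion}). Its coefficients are Gram kernels, which gives property 2. Its value at $(s,r,h)=(1,1,0)$ gives property 1.

Conversely, suppose that (\ref{eq:expansion}) holds with properties 1 and 2. A covariance is bounded in absolute value by the mean of the two variances, so every entry of $\bB_{\bk}(h)$ is bounded by $\operatorname{tr}\bB_{\bk}(0)$. These traces add up to $p$. The series therefore converges absolutely and uniformly, and termwise integration gives (\ref{eq:coefficients}), hence uniqueness. By (\ref{eq:gegenbauer}), the term of index $\bk$ is the kernel
$$ \big((\bx,\bu),(\by,\bv)\big)\mapsto\int_G Y_{\bk}(g\bx)\,\bB_{\bk}(\|\bu-\bv\|)\,Y_{\bk}(g\by)\dd g. $$
For each $g$ the integrand is positive definite, by property 2 applied to the vectors $Y_{\bk}(g\bx_\ell)\,\ba_\ell$. Integrating over $g$ and summing over $\bk$ preserve positive definiteness. \hfill$\Box$

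\section{Dropping Stationarity and Isotropy in $\R^d$} \label{sec:general}

In the derivation of (\ref{eq:key}), the points $\bu$ and $\bv$ are only labels, so they may range over any nonempty set $U$. The choice $U=\R^d$ gives the nonstationary kernels in Equation (4.1) of \citet{BPP}. For scalar versions of the next result, see \citet{GM} and \citet[Section 8]{BergPP}.

\begin{theorem} \label{thm:general}
Let $\bK:[-1,1]^2\times U^2\to\R^{p\times p}$, and suppose that $K_{ii}(\cdot,\cdot,\bu,\bu)$ is continuous at $(1,1)$ for all $i$ and $\bu$. The kernel $((\bx,\bu),(\by,\bv))\mapsto\bK(s,r,\bu,\bv)$ is positive definite on $\T\times U$ if and only if
$$ \bK(s,r,\bu,\bv)=\sum_{\bk\in\N_0^2}\bB_{\bk}(\bu,\bv)\,C_{\bk}(s,r) $$
for positive definite kernels $\bB_{\bk}$ on $U$ with $\sum_{\bk}\operatorname{tr}\bB_{\bk}(\bu,\bu)<\infty$ for every $\bu$. The coefficients are unique, and for fixed $\bu,\bv$ the series converges absolutely and uniformly in $(s,r)$.
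\end{theorem}

\noindent{\bf Proof.} If the kernel is positive definite, define $Z_i^{\bu}$ as before. The hypothesis at $(1,1)$ makes these maps continuous. Lemma \ref{lem:average} gives the expansion, with the Gram kernels $\bB_{\bk}(\bu,\bv)=[\langle P_{\bk}Z_i^{\bu},P_{\bk}Z_j^{\bv}\rangle]_{i,j=1}^p$ as coefficients, and (\ref{eq:parseval}) gives the summability of the traces.

Conversely, the entries of $\bB_{\bk}(\bu,\bv)$ are bounded in absolute value by $\operatorname{tr}\bB_{\bk}(\bu,\bu)+\operatorname{tr}\bB_{\bk}(\bv,\bv)$. This gives the stated convergence, and termwise integration gives uniqueness. Each term is positive definite by (\ref{eq:gegenbauer}), as in the proof of Theorem \ref{thm:main}, and hence so is the sum. \hfill$\Box$

\section{Conclusions}

The Gegenbauer series of a continuous function need not converge at every point, which is why proofs that start from the covariance function call on a summation method or on an earlier representation theorem. The expansion of the field always converges in $L^2(\T;E)$. Under isotropy, the value of the covariance function at any fixed $(s,r)$ is given by a bounded bilinear form on that space, so this convergence suffices. Since Lemma \ref{lem:average} is proved one sphere at a time, the argument covers any finite number of spherical factors. With one factor, $p=1$ and $U$ a single point, it proves Schoenberg's theorem.

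\end{document}
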